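# Recognizing Hidden Convexity Is Undecidable in Two Variables and $\Sigma^1_1$-Complete in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signomial program is hidden convex if one change of variables, together with increasing rescalings of the objective and constraint functions, makes all of these functions convex. Geometric programming is the standard example. Testing the logarithmic substitution is known to be NP-hard. We ask how hard it is to decide whether *any* substitution works, for programs with rational data on the open unit cube, with every homeomorphism allowed. The problem is decidable in one variable and undecidable in two. In three or more variables it is $\Sigma^1_1$-complete, so it lies outside the entire arithmetical hierarchy. The lower bounds hold for polynomial programs of fixed degree with a fixed number of constraints, which include the bounds on the variables. As a consequence, some polynomial program in three variables can be made convex by a $C^2$ change of variables but by no computable one.

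## 1 Introduction

A signomial is a function $f(x)=\sum_{\alpha\in A}c_\alpha x^\alpha$ of positive variables, with finitely many real exponent vectors and coefficients of either sign. A signomial program has the form
$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_j(x)\le 0,\quad j=1,\dots,m.$$
Many programs that are nonconvex as written become convex after two standard moves [5, §4.1.3]: substituting $x=\Phi(v)$, and replacing each $f_j$ by an increasing function of $f_j$. Geometric programming and its disciplined extension [1] take $\Phi$ to be the exponential and rescale by the logarithm.

Zheng, Sakos and Varvitsiotis [16] studied three choices for a signomial: no transformation, the exponential substitution, and that substitution followed by the logarithm. They proved that testing convexity is strongly NP-hard in each case. For rational data the three global tests are still decidable, by Tarski's theorem. A model that fails all three may be convex in other coordinates, which raises the question behind them: *can one tell whether a given program is convex in some coordinates?*

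| Number of variables | Recognizing hidden convexity on $(0,1)^n$ |
|---|---|
| $n=1$ | decidable (Theorem 2.1) |
| $n=2$ | undecidable (Theorem 3.1) |
| $n\ge3$ | $\Sigma^1_1$-complete (Theorem 4.1) |

**Contributions.** We find the dimension at which the problem becomes undecidable, and its exact complexity from three variables on. A set of integers is $\Sigma^1_1$ if membership has the form "there is a function $\mathbb N\to\mathbb N$ with a given arithmetical property". Hidden convexity has this form, with the transformation as the function. Completeness means that the quantifier over transformations cannot be eliminated: no criterion expressible in first-order arithmetic characterizes hidden convexity. It also follows that the transformation may have to be noncomputable (Corollary 4.4).

Section 2 shows that bound constraints force the change of variables to act coordinatewise, up to a linear map. Convexity then imposes linear inequalities on unknown univariate functions. Section 3 builds bivariate polynomials whose inequalities follow the run of a counter machine. Section 4 uses a third variable to add an error term that must be $o(1)$, at a rate the transformation may choose. This rate encodes an infinite branch of a computable tree.

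**Related work.** Hardness of polynomial convexity is due to [3] globally and [2] on boxes. The closest work on signomials is [16], where the transformation is fixed in advance. Convexification by transformations of domain and range goes back at least to Ben-Tal [4] and Horst [9]. Li et al. [12] give sufficient conditions, Xia [15] surveys examples, and Fatkhullin, He and Hu [8] analyze algorithms under the promise that a transformation exists. Obstructions to convexifying control problems appear in [17]. We know of no published determination of the complexity of the existence question.

We use a theorem on separable quasiconvex functions [6, 7] and standard recursion theory [13, 14]. The idea of simulating counter machines by one-dimensional piecewise maps with powers and roots comes from Kurganskyy, Potapov and Sancho-Caparrini [11]. We give a self-contained version with exact step counts.

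## 2 The Recognition Problem and Reduction Framework

### 2.1 Hidden convexity: definition and upper bounds

**Problem 1 (Hidden-Convexity).** The input is a list of signomials $f_0,\dots,f_m$ on $X=(0,1)^n$, with rational coefficients and exponents. Decide whether there are an open convex set $U\subseteq\mathbb R^n$, a homeomorphism $\Phi:U\to X$, and continuous strictly increasing functions $\psi_j:f_j(X)\to\mathbb R$ such that every $\psi_j\circ f_j\circ\Phi$ is convex.

This is a property of the listed functions, and it does not matter which one is the objective. Our instances always list the *bound constraints*, that is, the functions $x_i$ and $-x_i$ up to additive constants. We build them on larger boxes, which can be scaled to the unit cube. A convexification is *regular* if $\Phi$ is a coordinatewise $C^2$ diffeomorphism and each $\psi_j$ is $C^2$ with positive derivative.

**Theorem 2.1.** *Hidden-Convexity belongs to $\Sigma^1_1$. For $n=1$, an instance is hidden convex if and only if every $f_j$ is quasiconvex, and this is decidable.*

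*Proof.* Put $\Psi=\Phi^{-1}$ and $F_j=\psi_j\circ f_j$. Code these continuous functions by rational polynomials that approximate them within $2^{-k}$ on $X_k=[1/k,1-1/k]^n$. They describe a convexification exactly when:

- $\Psi$ is injective;
- $F_j(x)<F_j(x')$ if and only if $f_j(x)<f_j(x')$;
- for every $k$ there is $l$ such that any $x,x'\in X_k$ admit $x''\in X_l$ with $2\Psi(x'')=\Psi(x)+\Psi(x')$ and $2F_j(x'')\le F_j(x)+F_j(x')$ for all $j$.

By compactness of the $X_k$, these conditions are arithmetical in the codes.

Let $n=1$. Quasiconvexity is necessary, and it is decidable by Tarski's theorem. Conversely, take a smooth diffeomorphism $\Phi$ of $(0,1)$ equal to $v^{1/k}$ near $0$ and to $1-(1-v)^{1/k}$ near $1$. A constant or strictly monotone $f_j\circ\Phi$ can be rescaled to an affine function. Any other quasiconvex $f_j$ decreases and then increases. For large $k$, its leading terms show that $f_j\circ\Phi$ is convex near both endpoints and near its minimizer. On the remaining compact set the derivative does not vanish, so $\exp(C f_j\circ\Phi)$ is convex for large $C$. ∎

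### 2.2 From transformations to linear inequalities

For univariate functions $a_1,\dots,a_n$, define
$$H_af=\nabla^2f+\operatorname{Diag}\big(a_i(x_i)\,\partial_if\big).$$
We write $H[\xi]=\xi^\top H\xi$. If the $a_i$ are continuous, solve $\varphi_i''=-a_i\varphi_i'$ with $\varphi_i'>0$. Let $\Phi=(\varphi_i^{-1})_i$, with Jacobian $J$. The chain rule gives
$$\nabla^2(\psi\circ f\circ\Phi)=\psi'(f)\,J\Big(H_af+\frac{\psi''(f)}{\psi'(f)}\nabla f\nabla f^\top\Big)J. \tag{1}$$
Thus $H_af\succeq0$ makes $f\circ\Phi$ convex. The bound constraints become affine after rescaling by means of the $\varphi_i$.

The next two lemmas give a converse for arbitrary homeomorphisms. The lemmas of this subsection are proved in Appendix A.

**Lemma 2.2 (Rigidity).** *If $\Phi$ convexifies a list containing the bound constraints, then after a linear change of the new variables, $\Phi(v)=(\theta_1(v_1),\dots,\theta_n(v_n))$ for increasing homeomorphisms $\theta_i$ between open intervals.*

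From now on the variables are $(x,y,u)\in(0,\bar x)\times(0,\bar y)\times(0,1)$. In two variables, omit every term involving $u$. Our instances contain
$$R_+=(x+1)^2+(y+1)^2+u,\qquad R_-=(x-\bar x+1)^2+(y-\bar y-1)^2-u+\tfrac12u^{3/2}.$$

**Lemma 2.3 (Necessary inequalities).** *Let $\Phi$ be a coordinatewise increasing homeomorphism for which both $R_\pm\circ\Phi$ are quasiconvex. There are real-valued functions $a_2,a_3$ defined everywhere, and $a_1$ defined at every $x<\bar x-1$ and at almost every other $x$, with the following property. If $f$ is smooth and $f\circ\Phi$ is quasiconvex, then wherever $a_1$ is defined and $\nabla f\ne0$,*
$$H_af[\xi]\ge0\qquad\text{for all }\xi\perp\nabla f. \tag{2}$$

For $\ell\in\mathbb R^2$ with $\ell_1\ell_2\neq0$, put
$$z=(\ell_2,-\ell_1),\qquad S_\ell(a,b)=\ell_1\ell_2(\ell_2a+\ell_1b).$$
Suppose that $(f_x,f_y)$ is a positive multiple of $\ell$ at some point and that $\nabla^2f[z]=0$ there. Then (2) says $S_\ell(a_1(x),a_2(y))\ge0$. The next lemma shows that a slightly stronger inequality is sufficient. Write $\xi'=(\xi_1,\xi_2)$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

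**Lemma 2.4 (Sufficient inequalities).** *Let $\Delta\ge0$ be a bounded function on the box, let $0\le a(x),b(y)\le1$, and let $a_3$ be given. Assume:*

- **(A)** $(f_x,f_y)=\kappa\ell+O(\sqrt\Delta)$ *for a function* $1\le\kappa\le C$;
- **(B)** $H_{(0,0,a_3)}f[\xi]\ge c\big((\ell\cdot\xi')^2+\Delta|\xi'|^2\big)$;
- **(C)** $S_\ell(a,b)+C\Delta\ge c(a^2+b^2)$.

*Then for all $\eta>0$ below a threshold depending only on $\ell$ and the constants,*
$$H_{(\eta a,\eta b,a_3)}f[\xi]\ge c\,\eta\,(\Delta+a^2+b^2)|\xi'|^2 .$$

### 2.3 Counter machines on a line

We use nondeterministic counter machines [13]. The counters are stored in one register $N=2^{c_1}3^{c_2}5^{c_3}\cdots$. We keep $c_2=1$, so that $N\ge3$. Let $P$ be a multiple of $16$ and of all primes used.

The instruction with label $i$ multiplies $N$ by $\rho_i$, which is $1$, one of these primes, or its reciprocal. The next label is chosen from a set depending on $i$ and on the old value of $N$ modulo $P$. Only positive counters are decremented. The label $\mathsf{halt}$ has no instruction and is entered only with $N=3$.

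Put $\gamma=2^{-P}$. Assign a *cell* to every label $i$ and to every pair $(i,r)$ with $r\in\mathbb Z/P$. A cell is an interval with integer endpoints and local coordinate $s\in[0,2/\gamma]$. The cells are disjoint and lie in $(0,\bar x-2)$, where $\bar x$ is an integer. The configuration with label $i$ and register $N$ is the point $\langle i,N\rangle$ with coordinate $\gamma^N$ in cell $i$. Each instruction contributes the following maps $T_j$, defined on intervals $J_j$.

| From cell | To cell | $J_j$ | $T_j(s)$ |
|---|---|---|---|
| $i$ | $(i,2)$ | $[0,\gamma]$ | $\gamma^{-2}s(1+s^{\rho_i})$ |
| $(i,r)$ | $(i,r+1)$ | $[0,3\gamma]$ | $s/\gamma$ |
| $(i,r)$ | each successor of $i$ for residue $r$ | $[1,2]$ | $s-1$ |

The first map sends $\gamma^N$ to $\gamma^{N-2}(1+\gamma^{\rho_iN})$. Then $N-2$ maps of the second kind lead to $1+\gamma^{\rho_iN}$ in cell $(i,N\bmod P)$. The third map produces the next configuration. Hence **an instruction executed on register $N$ takes exactly $N$ moves**.

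Let $\mathcal A$ consist of $[0,\gamma^2]\cup[\frac12,1]$ in each label cell and $[0,2\gamma]\cup[1,\frac32]\cup[\frac52,2/\gamma]$ in each other cell. The last listed interval of each cell belongs to the *sink*. Runs stay in $\mathcal A$ and avoid the sink. Each $J_j$ contains one component of $\mathcal A$, which is not in the sink, and misses all others.

Parametrize $J_j$ by $\pi_j(t)=\gamma t^P$, $3\gamma t$ or $1+t$ respectively, with $t\in[0,1]$. Both $\pi_j$ and $T_j\circ\pi_j$ are rational polynomials. The point $\pi_j(1)$ lies outside $\mathcal A$, and nearby points of $J_j$ are mapped into the sink. So there are $0<c_0\le\gamma$ and $0<t_0<1$ such that:

- distinct components of $\mathcal A$ are at least $2c_0$ apart;
- each $J_j$, and the interval $[0,\gamma]$ of each label cell, is at least $2c_0$ away from the components it does not contain;
- for $t\ge t_0$, the point $\pi_j(t)$ is at least $c_0$ away from $\mathcal A$, and $T_j\pi_j(t)$ lies in the sink.

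Let $L$ be a Lipschitz constant for all $T_j$. For an integer $p\ge2$, put
$$\nu=2p-\tfrac12,\qquad \mu=\gamma^{-\nu/8},\qquad M=\mu^2,\qquad\text{so that}\quad M^4=\gamma^{-\nu}. \tag{3}$$
The number $\mu$ is an integer. Fix $p$ so large that $\mu\ge\max\{2L,3\}$. On input $e$, the machine starts at $x_e=\langle\mathsf{start},3\cdot5^e\rangle$. Put $x_{\rm halt}=\langle\mathsf{halt},3\rangle$. All constants below are independent of $e$.

## 3 Undecidability in Two Variables

**Theorem 3.1.** *From an integer $e$ one can compute a bivariate polynomial program, listing its bound constraints, with the following properties. If the $e$-th Turing machine does not halt, the program has a regular convexification. If it halts, the program is not hidden convex. The degree and the number of constraints do not depend on $e$.*

We describe the construction for an arbitrary counter machine, since Section 4 uses it again. The $x$-axis holds the configurations. Each move passes through its own interval of the $y$-axis.

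For a large integer $\Lambda\ge5$, put
$$t_j(y)=\frac{(y/\Lambda-y_j)^2}{1+(y/\Lambda-y_j)^2},\qquad q_j=\pi_j\circ t_j,\qquad \hat q_j=T_j\circ q_j .$$
Here $q_j$ and $\hat q_j$ take values on the $x$-axis. Choose integers $y_j$ and $Y$, independently of $\Lambda$, so that the *slots* $\{y:t_j(y)\le t_0\}$ are disjoint and lie in $(\Lambda,\Lambda Y)$. Put $\bar y=\Lambda Y$.

For each $\ell$ in the table below, let $Q_\ell=(\ell_1x+\ell_2y+B)^2$. Choose an integer $B=O(\Lambda)$ so that the expression in parentheses is at least $1$ on the box. Choose an integer $B'=O(\Lambda)$ with $4B'\ge1+|\partial_xQ_\ell|$ there.

Besides $R_\pm$ and the bound constraints, the program lists the following *planar functions*. In the first two rows, $D$ is a power of $1+(y/\Lambda-y_j)^2$ that clears denominators. The rational number $\varepsilon>0$ is chosen last.

| Function | $\ell$ | $d$ |
|---|---|---|
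| $Q_\ell+B'D^4d^4$ | $(1,-\mu)$ | $\lvert x-q_j(y)\rvert$ |
| $Q_\ell+B'D^4d^4$ | $(-\mu,1)$ | $\lvert x-\hat q_j(y)\rvert$ |
| $Q_\ell+B'd^4$ | $(-1,\pm1)$ | distance to $(x_e,3)$ |
| $Q_\ell+B'd^4-\varepsilon d^2$ | $(1,\pm1)$ | distance to $(x_{\rm halt},3)$ |

Only the two quartics in the third row depend on $e$, so the reduction is computable. For small $\varepsilon$, the choice of $B'$ gives
$$f_x\ge0\quad\text{whenever }x\ge\bar x-1. \tag{4}$$

For large $\Lambda$ and $\varepsilon=0$, every planar function satisfies (A) and (B) with $\Delta=d^2$. Condition (A) is immediate. In the last two rows, (B) follows from $\nabla^2(d^4)\succeq4d^2I$.

In the first two rows, let $w=D\,(x-q_j)$ or $w=D\,(x-\hat q_j)$. This is a fixed polynomial in the bounded quantities $x$ and $y/\Lambda$. It is affine in $x$, with coefficient $D\ge1$. Hence
$$\nabla^2(w^4)[\xi]=12w^2(\nabla w\cdot\xi)^2+4w^3\nabla^2w[\xi]\ge w^2\big(\xi_1^2-C\Lambda^{-2}\xi_2^2\big),$$
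with $C$ independent of $\Lambda$. We have $\xi_2^2\le2(\ell\cdot\xi)^2+2\mu^2\xi_1^2$ and $B'=O(\Lambda)$. For large $\Lambda$, therefore, $\nabla^2f[\xi]\ge(\ell\cdot\xi)^2+\frac12B'w^2\xi_1^2$, which implies (B). Fix such a $\Lambda$.

**Lemma 3.2.** *Suppose that a coordinatewise increasing homeomorphism makes $R_\pm$ and the planar functions quasiconvex. Then the function $a_1$ of Lemma 2.3 satisfies*
$$a_1(x_e)\le0,\qquad a_1(x_{\rm halt})>0,\qquad a_1(T_j\omega)\le M\,a_1(\omega)\quad(\omega\in\mathcal A\cap J_j).$$

*Proof.* Apply (2) with $\xi=z$ at the points where $d=0$. The first two rows give $a_2(y)\le\mu a_1(q_j(y))$ and $a_1(\hat q_j(y))\le\mu a_2(y)$. Every $\omega\in\mathcal A\cap J_j$ equals $q_j(y)$ for some $y$ in slot $j$, which proves the last claim. The third row gives $-a_1(x_e)\pm a_2(3)\ge0$, and the fourth gives $a_1(x_{\rm halt})\pm a_2(3)>0$. Add each pair. ∎

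Conversely, a solution of these inequalities along the runs extends to a convexification. Let $V$ be a set of points on runs of the machine that contains $x_e$ and is closed under all applicable maps $T_j$. Call $\lambda:V\to[0,1]$ a *potential* if
$$\lambda(x_e)=0,\qquad \lambda(T_j\omega)\le M\lambda(\omega),\qquad \lambda(x_{\rm halt})=1\ \text{ in case }x_{\rm halt}\in V.$$
Extend $\lambda$ by zero to the sink. Fix $K\ge\max\{8,2/c_0^2\}$, and put
$$E_k(x)=\inf_{\omega\in V\cup\,\rm sink}\big(k|x-\omega|^2+\lambda(\omega)\big).$$
Let $b_*\ge0$ be any continuous function with $b_*(y)\ge1$ for $y\ge4$. Define
$$a^\circ=\min\{1,E_K\},\qquad b^\circ(y)=\min\Big\{1,\ \mu\min_jE_{K/2}(q_j(y)),\ K(y-3)^2,\ b_*(y)\Big\}.$$
Finally, put $a=h(a^\circ)$ and $b=h(b^\circ)$, where $h(s)=s/(1+s)$.

The map $h$ supplies the margin in (C). For $s,t\in[0,1]$ and bounded $\Delta\ge0$,
$$t\le\mu s+C\Delta\quad\Longrightarrow\quad \mu h(s)-h(t)+C'\Delta\ge c\big(h(s)^2+h(t)^2\big). \tag{5}$$
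Indeed, $h(t)\le h(\mu s)+C\Delta$, while $\mu h(s)-h(\mu s)\ge cs^2$ and $t^2\le2\mu^2s^2+2C^2\Delta^2$.

**Lemma 3.3.** *For all small $\eta>0$, and then all small $\varepsilon>0$, every planar function satisfies $H_{(\eta a,\eta b)}f\succeq0$. The thresholds do not depend on $e$, $V$, $\lambda$ or $b_*$.*

*Proof.* We verify (C) for each row.

*First row.* Here $S_\ell=\mu(\mu a-b)$. The inequality $\frac12|q_j(y)-\omega|^2\le|x-\omega|^2+d^2$ gives $b^\circ(y)\le\mu a^\circ(x)+\mu Kd^2$. Apply (5).

*Second row.* Here $S_\ell=\mu(\mu b-a)$. By (5), it suffices to show that $a^\circ(x)\le\mu b^\circ(y)+2Kd^2$. If $y$ is outside slot $j$, then $\hat q_j(y)$ lies in the sink, so $a^\circ(x)\le Kd^2$.

Let $y$ lie in slot $j$. We may assume $b^\circ(y)<1$. Then $b^\circ(y)=\mu E_{K/2}(q_j(y))$, because the other terms in its definition are at least $1$. A nearly optimal $\omega$ in this infimum is within $c_0$ of $J_j$, so it belongs to $V\cap J_j$. Since $M\ge4L^2$,
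$$a^\circ(x)\le K|x-T_j\omega|^2+\lambda(T_j\omega)\le2Kd^2+M\big(\tfrac K2|q_j(y)-\omega|^2+\lambda(\omega)\big).$$
Taking the infimum proves the claim.

*Third row.* Both $a(x)$ and $b(y)$ are at most $Kd^2$, which gives (C).

*Fourth row.* We have $a^\circ(x_{\rm halt})=1$, and $\sqrt{a^\circ}$ is $\sqrt K$-Lipschitz. Thus $a\ge\frac14-Kd^2$, while $b\le Kd^2$. This gives (C), and also $d^2+a^2\ge c$.

Now apply Lemma 2.4 with $\varepsilon=0$. In the fourth row it gives $H_{(\eta a,\eta b)}f\succeq c\eta I$, which absorbs the term $-\varepsilon d^2$ for small $\varepsilon$. ∎

*Proof of Theorem 3.1.* Take a counter machine that reaches $\mathsf{halt}$ on input $e$ exactly when the $e$-th Turing machine halts. If it does and the program is hidden convex, Lemmas 2.2 and 3.2 give $0<a_1(x_{\rm halt})\le M^ka_1(x_e)\le0$ for some $k$, a contradiction.

Otherwise let $V$ be the run from $x_e$, with $\lambda=0$ and $b_*=1$. Lemma 3.3 handles the planar functions, and $H_{(\eta a,\eta b)}R_\pm\succeq I$ for small $\eta$. Equation (1) gives a regular convexification. ∎

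This convexification extends to the closed box, so Theorem 3.1 holds there too. One more variable removes all constraints except the bounds.

**Corollary 3.4.** *Hidden convexity is undecidable for programs consisting of one trivariate polynomial objective and the bound constraints.*

*Proof.* Let $f_1,\dots,f_k$ be $R_\pm$ and the planar functions. Choose distinct rationals $w_1,\dots,w_k\in(0,1)$, and put $q(w)=\prod_i(w-w_i)$. Squares of Hermite interpolants give polynomials $\chi_j\ge0$ with $\chi_j(w_i)=\delta_{ij}$ and $\chi_j'(w_i)=0$. Define
$$F(x,y,w)=\sum_j\chi_j(w)f_j(x,y)+q(w)^2R_+(x,y)+C_0w^2.$$
A convexification of this program is coordinatewise by Lemma 2.2. Restricted to $w=w_j$, it makes $f_j$ quasiconvex. So Lemma 3.2 excludes it in the halting case.

In the other case, $q$ divides every $\chi_j'$, and therefore
$$H_{(\eta a,\eta b,0)}F[\xi]\ge q^2|\xi'|^2-C|q||\xi'||\xi_3|+(2C_0-C)\xi_3^2.$$
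This is nonnegative for a large fixed integer $C_0$. ∎

## 4 $\Sigma^1_1$-Completeness in Three Variables

By Kleene's normal form theorem [14], there are uniformly decidable nonempty trees $\mathcal T_e\subseteq\mathbb N^{<\mathbb N}$ such that $\{e:\mathcal T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete under many-one reductions.

**Theorem 4.1.** *From $e$ one can compute a polynomial program on $(0,1)^3$, listing its bound constraints, with the following properties. If $\mathcal T_e$ has an infinite branch, the program has a regular convexification. Otherwise it is not hidden convex. The degree and the number of constraints do not depend on $e$. Consequently, Hidden-Convexity is $\Sigma^1_1$-complete for every $n\ge3$.*

Lemma 3.2 propagates the inequality $a_1\le0$ along finite computations. We now add an inference with infinitely many premises: if the inequality holds at every child of a tree node, then it holds at the node.

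### 4.1 The machine

Call a finite sequence $\sigma$ *dead* if no sequence of the same length in $\mathcal T_e$ is coordinatewise at most $\sigma$. This is decidable. By König's lemma, if some infinite sequence has no dead initial segment, then $\mathcal T_e$ has an infinite branch.

For every finite sequence $\sigma$, let $\omega_\sigma=\langle\mathsf{node},m_\sigma\rangle$, where the odd number $m_\sigma$ encodes $(e,\sigma)$ in the counters. Write $\sigma k$ for $\sigma$ followed by $k$. Fix a machine with the following behavior.

1. From $x_e$, it guesses $\sigma$. It goes to $\omega_\sigma$ if $\sigma$ is dead, and otherwise stops without entering $\mathsf{halt}$.
2. From each $\omega_\sigma$, it first executes four instructions with multiplier $1$. It then goes from $\omega_\varnothing$ to $x_{\rm halt}$, and from $\omega_{\sigma k}$ to $\langle\mathsf{in},2^km_\sigma\rangle$.
3. The label $\mathsf{in}$ has no instruction. Instead, a special move, the *transfer*, leads from $\langle\mathsf{in},N\rangle$ to $\langle\mathsf{out},N\rangle$. It is not one of the maps $T_j$.
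4. The instruction $\mathsf{out}$ has multiplier $1$. If $N$ is odd, it passes to $\mathsf{node}$. Otherwise it passes to an instruction that halves $N$ and returns to $\mathsf{out}$.

Only the first phase is nondeterministic, and the named labels are entered only as described. For $N=2^km_\sigma$, the number of moves from $\langle\mathsf{out},N\rangle$ to $\omega_\sigma$ is
$$2(2^k+\dots+2)\,m_\sigma+m_\sigma=4N-3m_\sigma. \tag{6}$$
By item 2, reaching $x_{\rm halt}$ from $\langle\mathsf{out},N\rangle$ takes at least $4N+m_\sigma$ moves.

### 4.2 Three more functions

The program lists the bound constraints, $R_\pm$, the planar functions of this machine, and three further signomials. The first is
$$g=(x+1)^2+u^2-4u+\varepsilon_1(\bar x-x)u^{3/2},\qquad \varepsilon_1=\frac1{2\bar x}.$$
It satisfies $1\le g_x\le C$ and $-4\le g_u\le-1$. It forces $a_3\le o(u^{-1/2})$ and leaves the rate free. Put $\vartheta_0=\varepsilon_1/16$.

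**Lemma 4.2.**

1. *In the setting of Lemma 2.3, if $g\circ\Phi$ is quasiconvex, then $\limsup_{u\to0}\sqrt u\,a_3(u)\le0$.*
2. *Let $\vartheta:[0,1]\to[0,\vartheta_0]$ be continuous with $\vartheta(0)=0$, and put $a_3=\vartheta(u)/\sqrt u$. There are continuous functions $\beta\ge0$ on $(0,\bar x)$ and $\Theta$ on the range of $g$, with $\beta=0$ on $(0,\bar x-1]$, such that $H_ag+\Theta(g)\nabla g\nabla g^\top\succeq0$ whenever $a_1\ge\beta$.*

*Proof.* Write $r=\bar x-x$. For part 1, fix an $x$ where $a_1$ is defined, and apply (2) to $\xi=(-g_u/g_x,0,1)$. This gives $a_3(u)\le C_x+\varepsilon_1r/\sqrt u$, with $C_x$ independent of $u$. Let $u\to0$, and then let $r\to0$.

For part 2, direct differentiation gives
$$H_ag[\xi]\ge a_1g_x\xi_1^2-E(r,u)\xi_3^2,\qquad E(r,u)=\frac{\big(4\vartheta(u)-\frac34\varepsilon_1r\big)_+}{\sqrt u}.$$
Since $\vartheta(0)=0$, the function $E^*(r)=\sup_uE(r,u)$ is finite for $r>0$. It is convex, hence continuous, and it vanishes for $r\ge\frac12$. Put $\beta=2E^*(r)\sup g_x$.

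On the closed box, $g$ attains its maximum only where $r=u=0$. Outside any neighborhood of that set, $E$ is bounded. So there is a continuous $\Theta$ on the open range of $g$ with $\Theta(g)\ge2E$. The claim follows from $\xi_3^2\le2(\nabla g\cdot\xi)^2+2g_x^2\xi_1^2$. ∎

The other two functions carry out the transfer. Take $\ell=(1,-\mu)$ with $x_0$ the left endpoint of cell $\mathsf{in}$, or $\ell=(-\mu,1)$ with $x_0$ the left endpoint of cell $\mathsf{out}$. Put
$$d^2=(x-x_0-\gamma u)^2+(y-1-\gamma u)^2,\qquad \zeta=\varepsilon_2(x-x_0-y+1),$$
$$G=\tfrac43u^{3/2}+\frac{\zeta\,u^{p+1/2}}{p+1/2}+\tfrac12\zeta^2\big(u^\nu+u^{2p}\big).$$
The *transfer function* is
$$f=Q_\ell+B'd^4+B''u+G.$$
Here $\varepsilon_2>0$ is a small rational, and the integer $B''$ is so large that $f_u\ge1$. Both transfer functions satisfy (4). Put $u_N=\gamma^{N-1}$.

**Lemma 4.3.** *For small $\varepsilon_2$, the following hold.*

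1. *Suppose that (2) holds for both transfer functions and that $\limsup_{u\to0}\sqrt u\,a_3(u)\le0$. Along any sequence $N\to\infty$ with $a_1(\langle\mathsf{in},N\rangle)\le0$, we have $a_1(\langle\mathsf{out},N\rangle)\le o(u_N^\nu)$.*
2. *If $a_3=\vartheta(u)/\sqrt u$ with $0\le\vartheta\le1$, both transfer functions satisfy (A) and (B) with $\Delta=d^2+u^{2p}+\vartheta(u)u^\nu$. The constants do not depend on $\vartheta$.*

*Proof.* Put $W=u^p\,\nabla\zeta\cdot\xi$. Since $p\ge2$, differentiation gives
$$\nabla^2G[\xi]=u^{-1/2}(\xi_3+W)^2+W^2+O(|\zeta|)(\xi_3^2+W^2). \tag{7}$$

For part 1, work at $(x_0+\gamma u,1+\gamma u,u)$, where $d=\zeta=0$. View $z$ as $(z,0)$ and take
$$\xi=z+t(1,1,0)-u^p(\nabla\zeta\cdot z)(0,0,1).$$
Then $\xi_3+W=0$. Since $\ell_1+\ell_2\ne0$, some $t=O(u^p)$ makes $\xi$ orthogonal to $\nabla f$. By (7), $\nabla^2f[\xi]=O(u^{2p})$. Moreover $a_3f_u\xi_3^2\le o(u^\nu)$. So (2) gives
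$$a_1f_x\xi_1^2+a_2f_y\xi_2^2\ge-o(u^\nu).$$
As $u\to0$, the coefficients of $a_1$ and $a_2$ have nonzero limits with the signs of $\ell_1$ and $\ell_2$. At $u=u_N$, the first transfer function thus gives $a_2(1+\gamma^N)\le o(u_N^\nu)$. The second then gives the claim.

For part 2, condition (A) holds because $(f_x,f_y)-\nabla Q_\ell=O(d^3+u^p)$. For (B), use $\xi_3^2\le2(\xi_3+W)^2+2W^2$ and small $\varepsilon_2$ to absorb the error term in (7). Then $H_{(0,0,a_3)}f[\xi]$ is at least
$$2(\ell\cdot\xi')^2+4B'd^2\sum_{i=1}^2(\xi_i-\gamma\xi_3)^2+\frac{(\xi_3+W)^2}{2\sqrt u}+\frac{W^2}2+\frac{\vartheta\,\xi_3^2}{\sqrt u}.$$
Up to constant factors, this dominates $\xi_3^2$, and hence $d^2|\xi'|^2$. It also dominates
$$\Big(1+\frac{\vartheta}{\sqrt u}\Big)W^2=(u^{2p}+\vartheta u^\nu)(\nabla\zeta\cdot\xi)^2.$$
The vectors $\ell$ and $\nabla\zeta$ span the $(x,y)$-plane, so (B) follows. ∎

The constants $\eta$ and $\varepsilon$ are fixed, in this order, after all those above.

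### 4.3 Proof of Theorem 4.1

**A convexification yields a branch.** Lemmas 2.2 and 2.3 give functions $a_i$ to which Lemmas 3.2, 4.2(1) and 4.3(1) apply. Fix $\sigma$, and suppose that $a_1(\omega_{\sigma k})\le0$ for all $k$. For $N=2^km_\sigma$, Lemma 3.2 gives $a_1(\langle\mathsf{in},N\rangle)\le0$. Lemma 4.3(1) and (6) then give
$$a_1(\omega_\sigma)\le M^{4N-3m_\sigma}\cdot o(u_N^\nu)\qquad(k\to\infty).$$
By (3), the product $M^{4N}u_N^\nu=\gamma^{-\nu}$ is constant. Hence $a_1(\omega_\sigma)\le0$.

Thus $a_1(\omega_\sigma)>0$ implies $a_1(\omega_{\sigma k})>0$ for some $k$. Lemma 3.2 shows that $a_1(\omega_\varnothing)>0$, and that $a_1(\omega_\sigma)\le0$ for every dead $\sigma$. We obtain an infinite sequence with no dead initial segment. So $\mathcal T_e$ has an infinite branch.

**A branch yields a convexification.** Let $\tau=(\tau_1,\tau_2,\dots)$ be an infinite branch. Call $\sigma$ *high* if $\sigma_i\ge\tau_i$ for all $i\le|\sigma|$. The empty sequence is high, and no dead sequence is high. Call the register $N=2^km_\sigma$ *exceptional* if $\sigma$ is high and $\sigma k$ is not. Each $\sigma$ gives only finitely many exceptional registers.

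Let $V$ be the set of points reachable from $x_e$ by the maps $T_j$ and by transfers. Let $Z\subseteq V$ consist of those reachable without an exceptional transfer. A run from $x_e$ to $x_{\rm halt}$ shortens a dead sequence to the empty one, so $x_{\rm halt}\notin Z$.

Every $\omega\in V\setminus Z$ has a unique continuation, which reaches $x_{\rm halt}$ after some number $n(\omega)$ of moves. Define
$$\lambda=0\ \text{ on }Z,\qquad \lambda(\omega)=M^{-n(\omega)}\ \text{ on }V\setminus Z.$$
This is a potential. For $\langle\mathsf{in},N\rangle\in V$, put $\lambda_N=\lambda(\langle\mathsf{out},N\rangle)/\mu$. By (3) and the bound following (6),
$$\lambda_N\le\begin{cases}\mu\,\lambda(\langle\mathsf{in},N\rangle)&\text{if $N$ is not exceptional},\\ M^{-m_\sigma}u_N^\nu&\text{if $N=2^km_\sigma$ is exceptional}.\end{cases} \tag{8}$$

Along the exceptional registers, $m_\sigma\to\infty$. So there is a continuous nondecreasing $\vartheta:[0,1]\to[0,\vartheta_0]$ with $\vartheta(0)=0$ and
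$$\vartheta(u_N/2)\ge\vartheta_0M^{-m_\sigma}\qquad\text{for all exceptional }N=2^km_\sigma. \tag{9}$$
Define $a^\circ,b^\circ,a,b$ as in Section 3, using
$$b_*(y)=\min\Big\{1,\ \inf_{N:\,\langle\mathsf{in},N\rangle\in V}\big(K(y-1-\gamma^N)^2+\lambda_N\big)\Big\}.$$
We verify (C) for the transfer functions through (5), with $\Delta$ as in Lemma 4.3(2). The hypothesis of (5) is trivial when $d\ge c_0$, so assume $d<c_0$.

*First transfer function.* We need $b^\circ(y)\le\mu a^\circ(x)+C\Delta$, and may assume $a^\circ(x)<1$. A nearly optimal point in $E_K(x)$ is then some $\omega=\langle\mathsf{in},N\rangle\in V$, and
$$b^\circ(y)\le2K|x-\omega|^2+4Kd^2+\lambda_N .$$
There are three cases.

- If $N$ is not exceptional, then $\lambda_N\le\mu\lambda(\omega)$.
- If $N$ is exceptional and $u\ge u_N/2$, then (8) and (9) give $\lambda_N\le C\vartheta(u)u^\nu$.
- If $N$ is exceptional and $u<u_N/2$, then $\gamma^N/2\le|x-\omega|+d$. Hence $\lambda_N\le u_N^3\le\gamma^{2N}\le8|x-\omega|^2+8d^2$.

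Since $2K+8\le\mu K$, each case gives $b^\circ(y)\le\mu\big(K|x-\omega|^2+\lambda(\omega)\big)+C\Delta$. Take the infimum over $\omega$.

*Second transfer function.* Here $y\le2$, so $b^\circ(y)=b_*(y)$. For every $N$ in the definition of $b_*$, the point $\langle\mathsf{out},N\rangle$ gives
$$a^\circ(x)\le2K(y-1-\gamma^N)^2+4Kd^2+\mu\lambda_N .$$
Therefore $a^\circ(x)\le\mu b^\circ(y)+4Kd^2$.

Now take $\beta$ and $\Theta$ from Lemma 4.2(2), and set
$$a_1=\eta a+\beta,\qquad a_2=\eta b,\qquad a_3=\vartheta(u)/\sqrt u .$$
Without $\beta$, Lemmas 2.4, 3.3 and 4.3(2) give $H_af\succeq0$ for all planar and transfer functions. The same holds for $R_\pm$, since $\eta$ is small and $\vartheta\le\frac38$. All these functions satisfy (4), so adding $\beta$ preserves the inequalities. Rescale $g$ by an increasing solution of $\psi''=\Theta\psi'$. Equation (1) gives a regular convexification.

**Polynomials and more variables.** Substituting $u=w^2$ turns every listed function into a polynomial, and it does not affect either alternative. For $n>3$, add variables together with their bound constraints. By Lemma 2.2, a convexification of the enlarged program restricts to one of the original. Theorem 2.1 supplies the upper bound. ∎

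**Corollary 4.4.** *Some polynomial program on $(0,1)^3$ with rational coefficients has a regular convexification, but has no convexification whose coordinate map $\Psi=\Phi^{-1}$ is computable, or even hyperarithmetical.*

*Proof.* Consider the following property of a code for $\Psi$: the map $\Psi$ is injective, is coordinatewise up to a linear map, and makes every function of the $e$-th program quasiconvex. Being coordinatewise in this sense means that the increments of $\Psi$ in the variable $x_i$ lie on one line and do not depend on the other variables. This can be tested at rational points. The other conditions are arithmetical as in Theorem 2.1, so the whole property is arithmetical.

Every convexification has this property, by Lemma 2.2. The first half of Section 4.3 uses nothing else to produce an infinite branch of $\mathcal T_e$.

By a theorem of Kleene [14], applying an existential quantifier over hyperarithmetical functions to an arithmetical predicate gives a $\Pi^1_1$ set. So the $e$ that admit a hyperarithmetical $\Psi$ with this property form a $\Pi^1_1$ subset of our $\Sigma^1_1$-complete set. The inclusion must be strict, and any $e$ in the difference gives the required program. ∎

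## 5 Conclusion

For signomial programs on the open unit cube, the existence of convex coordinates is decidable in one variable, undecidable in two, and $\Sigma^1_1$-complete from three on. In particular, from three variables on, no sound system of finite, machine-checkable certificates covers all hidden convex programs, and none covers all the others. Theorem 4.1 uses the openness of the domain, because the rescaling of $g$ may be unbounded. The exact degree of unsolvability in two variables, and on closed boxes, is not determined here.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.2

The argument rests on a classical observation: the level sets of a convex function cannot be nonparallel hyperplanes (see [10]).

Fix $i$. Some increasing rescaling $F$ of $\Phi_i$ is convex, and the constraint $-x_i$ shows that every set $\{F\ge t\}$ is convex. Since $\Phi$ is an open map, $F$ has no local extremum. For $t$ in the range of $F$, separate the complementary convex sets $\{F<t\}$ and $\{F\ge t\}$. This shows that $\{F=t\}$ is the intersection of $U$ with a hyperplane.

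A subgradient at a point of this level set is a nonzero normal to the hyperplane. It is therefore a subgradient at every point of the level set. So for a fixed vector $w$, the one-sided derivative has the form $F'(v;w)=k(F(v))$.

Fix $v_0$, and let $w$ be the unit normal at $v_0$ in the direction of increase. Then $F'(v;w)>0$ near $v_0$. For nearby $v$ on the same level set, $t\mapsto F(v+tw)$ is convex and strictly increasing near $0$. Its inverse is concave, has right derivative $1/k$, and vanishes at $F(v_0)$. Thus the inverse does not depend on $v$, and nearby level sets are parallel. The unit normal is locally constant, hence constant on $U$.

It follows that $\Phi_i(v)=\theta_i(w_i\cdot v)$, with $\theta_i$ continuous and strictly increasing. The $w_i$ are linearly independent because $\Phi$ is injective. Take the $w_i\cdot v$ as coordinates. Since $\Phi$ is surjective, $U$ becomes a product of intervals. ∎

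### A.2 Proof of Lemma 2.3

We use the following consequence of the convexity-index theorem of Debreu and Koopmans [7], in the form given by Crouzeix and Lindberg [6].

> If $F_1,F_2$ are nonconstant real functions on open intervals and $F_1(v_1)+F_2(v_2)$ is quasiconvex, then $e^{kF_1}$ and $e^{kF_2}$ are convex for some $k>0$.

Apply it to $R_\pm\circ\Phi$, two coordinates at a time. Every univariate summand of $R_+$ has positive derivative. So each $\theta_i$ is a smooth increasing function, with nonzero derivative, of a strictly increasing convex function. Hence $\theta_i$ is locally semiconvex, has positive one-sided derivatives, and has a second-order expansion almost everywhere.

The summands of $R_-$ have negative derivative for all $y$, all $u$, and all $x<\bar x-1$. On these ranges $\theta_i$ is also locally semiconcave, hence locally $C^{1,1}$.

Put $\alpha_i=(\theta_i''/\theta_i'^2)\circ\theta_i^{-1}$. This is defined almost everywhere, and it is locally bounded on the three ranges just named. Where all the $\alpha_i$ are defined, $f\circ\Phi$ has a second-order expansion with Hessian $J(H_\alpha f)J$. This Hessian is nonnegative on directions orthogonal to the gradient. Otherwise $f\circ\Phi$ would have a strict local maximum along a line, contradicting quasiconvexity. So (2) holds there with $\alpha$ in place of $a$.

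Fix a nonprincipal ultrafilter on $\mathbb N$. On the three ranges, define $a_i(t)$ as the limit along this ultrafilter of the averages of $\alpha_i$ over $[t-1/k,t+1/k]$. For $x\ge\bar x-1$, put $a_1(x)=\alpha_1(x)$ where this exists.

Given a point with $\nabla f\ne0$ and a vector $\xi\perp\nabla f$, extend $\xi$ to a continuous vector field orthogonal to $\nabla f$ nearby. Average the inequality for $\alpha$ over the cube of half-width $1/k$ around the point. If $x\ge\bar x-1$, average only over the other coordinates. The coefficients are continuous and the averaged $\alpha_i$ are locally bounded, so the limit along the ultrafilter is (2). ∎

### A.3 Proof of Lemma 2.4

Write $\xi'=tz+w$ with $w$ parallel to $\ell$. The forms $H_{(\eta a,\eta b,a_3)}f[\xi]$ and $H_{(0,0,a_3)}f[\xi]$ differ by $\eta(af_x\xi_1^2+bf_y\xi_2^2)$. By (A),
$$af_x\xi_1^2+bf_y\xi_2^2\ge t^2\big(\kappa S_\ell(a,b)-C(a+b)\sqrt\Delta\big)-C(a+b)|t||w|-C|w|^2 .$$
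By (C) and Young's inequality, the right side is at least
$$c\,t^2(a^2+b^2)-C\big(\Delta t^2+|w|^2\big).$$
For small $\eta$, half of the lower bound in (B) absorbs $\eta$ times the negative term. What remains is at least
$$c\big(|w|^2+\Delta|\xi'|^2\big)+c\,\eta\,t^2(a^2+b^2),$$
which implies the stated bound. ∎
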